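# Asymptotically Optimal Doeblin Bounds on Spectral Gaps for Non-Reversible Markov Chains and Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability margin of the temporal difference algorithm TD($\lambda$) is governed by the Dirichlet spectral gap of a sampled kernel $P^{(\lambda)}$. Lamperski recently bounded this gap for chains with $P^m(x,\cdot)\ge\delta\mu$, where $\mu$ is the invariant distribution. We determine how far that bound can be improved. Over all such chains, the worst inverse gap equals $\lambda+K/\delta$ up to a factor between $(1-\delta)^2$ and $1+96\delta$, where $K$ is an explicit function of $m$ and $\lambda$. This identifies the optimal constant as $\delta\to0$, uniformly in $m$ and $\lambda$. For the ordinary spectral gap, $K=\lfloor (m+1)^2/4\rfloor$. The matching examples have finite state spaces. As $\delta\to 0$, the worst non-reversible chain is asymptotically no worse than the worst reversible chain if and only if $\lambda\ge 1-2/m$. For minorization by an arbitrary probability measure, we find the worst gap up to an absolute factor.

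## 1. Introduction

For a non-reversible Markov chain, rapid convergence to equilibrium and a large Dirichlet spectral gap are different properties. The inverse gap can be as large as the square of the mixing time [6]. Related quadratic effects underlie the acceleration of Markov chains by lifting [3, 5, 7].

The difference matters in reinforcement learning, because the mean dynamics of temporal difference methods are controlled by Dirichlet forms [11, 13, 14]. For TD($\lambda$), the relevant form is that of a geometrically sampled kernel $P^{(\lambda)}$ [15]. Lamperski [10] showed that $\operatorname{gap}(P^{(\lambda)})\ge(1-\lambda)\operatorname{gap}(P)$. Under the Doeblin condition $P^m(x,\cdot)\ge\delta\mu$, the proof of Proposition 4.1 in [10] gives a lower bound on $\operatorname{gap}(P)$ of order $\delta 2^{-m}/m$.

Standard path comparison [4, 6] improves this to $\operatorname{gap}(P)\ge\delta/m^2$. At $\delta=1$, the optimal bound is $1-\cos(\pi/(m+1))$, by the inequality of Haagerup and de la Harpe [8]. Badea and Cassier [2] give a perturbation of that inequality which applies for $\delta$ near $1$. We know of no earlier determination of the optimal constant for small $\delta$, or of its dependence on $\lambda$.

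Our main result supplies both. Let $R(m,\delta,\lambda)$ be the supremum of $1/\operatorname{gap}(P^{(\lambda)})$ over all chains with $P^m(x,\cdot)\ge\delta\mu$, and set

$$
K=K(m,\lambda)=(1-\lambda)\max_{j\in\{1,\dots,m\}} j\left(1+\frac{1-\lambda}{1+\lambda}(m-j)\right). \tag{1}
$$

We prove that for all $m\ge1$, $\delta\in(0,1]$ and $\lambda\in[0,1)$,

$$
\lambda+(1-\delta)^2\,\frac K\delta\ \le\ R(m,\delta,\lambda)\ \le\ \lambda+(1+96\delta)\,\frac K\delta . \tag{2}
$$

In particular, the smallest possible value of $\operatorname{gap}(P)$ is asymptotic to $\delta/\lfloor(m+1)^2/4\rfloor$ as $\delta\to0$. For large $m$, this is about four times the path bound. The gain is larger for positive $\lambda$. Combining the earlier estimates gives $R\le m^2/((1-\lambda)\delta)$, whereas $K$ has order $(1-\lambda)m+(1-\lambda)^2m^2$.

The exact constant also exhibits a threshold. Reversible chains have leading constant $(1-\lambda)m$, and this equals $K$ precisely when $\lambda\ge1-2/m$. So, to leading order, the cost of non-reversibility disappears exactly when the mean trace length $1/(1-\lambda)$ reaches $m/2$.

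The order of $R$ follows from a short martingale estimate, and most of the work goes into the constant. We mark the time windows in which the chain regenerates and prove a counting inequality for their overlaps. An example shows that the constant cannot be obtained from the $L^2$ contraction of $P^m$ alone.

Section 2 fixes definitions. Section 3 describes the link with TD($\lambda$) and reduces the problem to an inequality for one step of the chain. Section 4 proves the lower bounds on the gap. Section 5 gives the matching examples and the threshold, and Section 6 concludes.

**Notation.** Bold symbols are random variables. The $L^2$ norm of a function or random variable is $\|\cdot\|$, and $a_+=\max\{a,0\}$. Intervals of times contain only integers.

## 2. Spectral Gaps and Doeblin Conditions

Let $P$ be a Markov kernel on a measurable space, with invariant probability measure $\mu$. Let $L_0^2(\mu)$ be the mean-zero subspace of $L^2(\mu)$. The Dirichlet form and spectral gap are

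$$
\mathcal E_P(f,f)=\frac12\iint\mu(dx)P(x,dy)|f(x)-f(y)|^2,\qquad
\operatorname{gap}(P)=\inf_{0\ne f\in L^2_0(\mu)}\frac{\mathcal E_P(f,f)}{\|f\|^2}.
$$

The numerator and denominator split over real and imaginary parts. So we work with real functions, for which $\mathcal E_P(f,f)=\langle f,(I-P)f\rangle$.

Fix an integer $m\ge 1$ and $\delta\in(0,1]$. Our main hypothesis is that of [10, Proposition 4.1]:

$$
P^m(x,B)\ge\delta\mu(B)\quad\text{for all $x$ and all measurable $B$.} \tag{3}
$$

We also consider the weaker condition that, for some probability measure $\nu$,

$$
P^m(x,B)\ge\delta\nu(B)\quad\text{for all $x$ and all measurable $B$.} \tag{4}
$$

Uniform geometric ergodicity is equivalent to (4) holding for some $m$, $\delta$ and $\nu$. In [10] this equivalence is stated with (3), but (3) is strictly stronger. For example, the chain on the non-negative integers that moves from $x$ to $0$ or $x+1$ with equal probabilities satisfies (4). It fails (3), since $\mu$ has infinite support while each $P^m(x,\cdot)$ has finite support.

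For $\tau\in(0,1]$, define

$$
\kappa(\tau)=\max_{j\in\{1,\dots,m\}}j\bigl(1+\tau(m-j)\bigr).
$$

With $\tau_\lambda=(1-\lambda)/(1+\lambda)$, the constant in (1) is $K=(1-\lambda)\kappa(\tau_\lambda)$. Taking $j=m$ and $j=\lceil m/2\rceil$ gives

$$
m\le\kappa(\tau),\qquad 2m+\tau m^2\le4\kappa(\tau). \tag{5}
$$

Since $j(m-j)\le m^2/4$, we also have, for $\tau\le\tau'\le1$,

$$
\kappa(\tau)\le m+\frac{\tau m^2}4,\qquad \kappa(\tau')\le\kappa(\tau)+\frac{(\tau'-\tau)m^2}{4}. \tag{6}
$$

## 3. Connection with Temporal Difference Policy Evaluation

For $\lambda\in[0,1)$, let

$$
P^{(\lambda)}=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}P^k=(1-\lambda)P(I-\lambda P)^{-1}.
$$

Given real features $\phi_1,\dots,\phi_d\in L^2(\mu)$, the mean dynamics of average-cost TD($\lambda$) have system matrix $A_{ij}=\langle\phi_i,(P^{(\lambda)}-I)\phi_j\rangle$. See [10, 15]. Let $S$ be the covariance matrix of the features and let $\gamma$ be its smallest eigenvalue. Applying the definition of the gap to linear combinations of features, as in [10, Proposition 3.2], gives

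$$
\tfrac12(A+A^\top)\preceq-\operatorname{gap}(P^{(\lambda)})\,S .
$$

So every eigenvalue of $A$ has real part at most $-\gamma\operatorname{gap}(P^{(\lambda)})$. Conversely, a single mean-zero feature $f$ has $A=-\mathcal E_{P^{(\lambda)}}(f,f)$ and $\gamma=\|f\|^2$. Thus $1/R(m,\delta,\lambda)$ is exactly the largest constant $c$ such that the eigenvalues of $A$ have real parts at most $-c\gamma$ for all features and all chains satisfying (3).

We now express the Rayleigh quotient of $P^{(\lambda)}$ through one step of $P$. The resolvent substitution used here is familiar from martingale approximation [9]. For a unit vector $h\in L_0^2(\mu)$ and $\tau\in(0,1]$, set

$$
e=\mathcal E_P(h,h),\qquad w=Ph-(1-e)h,\qquad D_\tau(h)=2e+(\tau^{-1}-1)\|w\|^2 . \tag{7}
$$

Then $w\perp h$. The number $\sigma^2=1-\|Ph\|^2\ge 0$ equals $2e-e^2-\|w\|^2$, so

$$
\sigma^2+\tau^{-1}\|w\|^2\le D_\tau(h),\qquad 2e\le D_\tau(h). \tag{8}
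$$

**Lemma 3.1.** *Let $h\in L^2_0(\mu)$ have unit norm and let $f=(I-\lambda P)h$. There is a number $\tau'\le1$ with $\tau_\lambda\le\tau'\le\tau_\lambda+e/2$ such that*

$$
\frac{\|f\|^2}{\mathcal E_{P^{(\lambda)}}(f,f)}=\lambda+\frac{2(1-\lambda)}{D_{\tau'}(h)} .
$$

*Both sides are infinite if $e=0$. Every non-zero $f\in L^2_0(\mu)$ is a multiple of a function of this form.*

*Proof.* The last claim holds because $I-\lambda P$ is invertible on $L^2_0(\mu)$. Let $a=1-\lambda+\lambda e>0$. Then

$$
f=ah-\lambda w,\qquad (I-P^{(\lambda)})f=(I-P)h=eh-w .
$$

If $e=0$, then $\sigma^2\ge0$ forces $w=0$, and both denominators vanish. Otherwise, orthogonality gives

$$
\frac{\|f\|^2}{\mathcal E_{P^{(\lambda)}}(f,f)}=\frac{a^2+\lambda^2\|w\|^2}{ae+\lambda\|w\|^2}=\lambda+\frac{1-\lambda}{e+\lambda\|w\|^2/a}.
$$

This is the stated identity with $\tau'=a/(a+2\lambda)$. Finally,

$$
\tau'-\tau_\lambda=\frac{2\lambda^2e}{(1+\lambda)(1+\lambda+\lambda e)}\in[0,e/2].\qquad\square
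$$

## 4. Lower Bounds on Spectral Gaps

By Lemma 3.1, it suffices to bound $D_\tau(h)$ from below. Subsection 4.1 does so up to an absolute factor. Subsection 4.2 proves the counting inequality that produces $\kappa(\tau)$, and Subsection 4.3 applies it to regenerations of the chain.

In the lemmas of this section, $\tau\in(0,1]$ and a unit vector $h\in L_0^2(\mu)$ are fixed. We write

$$
\kappa=\kappa(\tau),\qquad D=D_\tau(h),\qquad \eta=\kappa D .
$$

By (5) and (8), $me\le\eta/2$.

Let $(\mathbf x_t)$ be the stationary chain and let $\mathbf H_t=h(\mathbf x_t)$. Only finitely many times enter the calculations, so on a general measurable space it is enough to start the chain from $\mu$ at a sufficiently negative time. By (7),

$$
\mathbf H_{t+1}-\mathbf H_t=\mathbf U_{t+1}+w(\mathbf x_t)-e\mathbf H_t, \tag{9}
$$

where $\mathbf U_{t+1}=\mathbf H_{t+1}-Ph(\mathbf x_t)$ are martingale differences with variance $\sigma^2$.

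### 4.1. Increment Bounds

**Lemma 4.1.** *For $0\le k\le m/2$, we have $\|\mathbf H_k-\mathbf H_0\|\le\sqrt\eta+\eta/4$. If (4) holds, then $\eta\ge\delta/5$. If (3) holds, then $\eta\ge\delta/3$.*

*Proof.* Sum (9), and then use (8) and the Cauchy–Schwarz inequality:

$$
\|\mathbf H_k-\mathbf H_0\|\le\sqrt k\,\sigma+k\|w\|+ke\le\sqrt{(k+\tau k^2)D}+ke .
$$

By (5), the right side is at most $\sqrt\eta+\eta/4$ for $k\le m/2$, and at most $2\sqrt\eta+\eta/2$ for $k=m$.

Under (4),

$$
\|\mathbf H_m-\mathbf H_0\|^2\ge\delta\iint(h(x)-h(y))^2\mu(dx)\nu(dy)=\delta\left(1+\int h^2\,d\nu\right).
$$

This is at least $\delta$, and it equals $2\delta$ when $\nu=\mu$. The bounds on $\eta$ follow because $\delta\le\sqrt\delta$, $\ 2/\sqrt5+1/10<1$, and $2/\sqrt3+1/6<\sqrt2$. $\square$

### 4.2. A Counting Inequality

In the application of the next lemma, $\mathbf z_t$ is the size of the change of $h$ across a regenerating window $[t,t+m]$. The first term on the left will control the martingale part of (9), and the second will control the drift $w$. The lemma limits how large the two can be simultaneously.

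**Lemma 4.2.** *Let $(\mathbf z_t)$ be a stationary sequence of non-negative, square integrable random variables with $\mathbf z_t\mathbf z_{t-m}=0$. Set*

$$
\mathbf b=\max\{\mathbf z_{-m},\mathbf z_0\},\qquad \mathbf Z=\sum_{-m<t<0}(\mathbf z_t-\mathbf b)_+ .
$$

*Then*

$$
\sum_{|k|<m}\mathbb E[\mathbf z_0\mathbf z_k]+\tau\,\mathbb E[\mathbf Z^2]\le\kappa\,\mathbb E[\mathbf z_0^2]. \tag{10}
$$

*Proof.* For $a>0$, define

$$
\mathbf Y_a=\{t:\mathbf z_t>a\},\qquad \mathbf I_a=\{i: i\notin\mathbf Y_a\text{ and } i-m\notin\mathbf Y_a\},
$$

and let $\mathbf Z_a=1_{\{0\in\mathbf I_a\}}\,|\mathbf Y_a\cap(-m,0)|$. Then

$$
\mathbf z_t=\int_0^\infty 1_{\{t\in\mathbf Y_a\}}\,da,\qquad \mathbf Z=\int_0^\infty\mathbf Z_a\,da .
$$

So the left side of (10) is $\int_0^\infty\!\int_0^\infty L(a,a')\,da\,da'$, where

$$
L(a,a')=\mathbb E\bigl[1_{\{0\in\mathbf Y_a\}}|\mathbf Y_{a'}\cap(-m,m)|\bigr]+\tau\,\mathbb E[\mathbf Z_a\mathbf Z_{a'}].
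$$

Stationarity shows that $L$ is symmetric. Also,

$$
\mathbb E[\mathbf z_0^2]=\int_0^\infty\!\!\int_0^\infty\mathbb P(\mathbf z_0>\max\{a,a'\})\,da\,da' .
$$

It therefore suffices to prove $L(a,a')\le\kappa\,\mathbb P(0\in\mathbf Y_a)$ when $a\ge a'$.

Let $\mathbf j=|\mathbf Y_{a'}\cap(-m,m)|$ and $\mathbf n=|\mathbf I_{a'}\cap(0,m)|$. Bounding $\mathbf Z_a$ by $|\mathbf Y_a\cap(-m,0)|$ and shifting time gives

$$
\begin{aligned}
\mathbb E[\mathbf Z_a\mathbf Z_{a'}]
&\le\sum_{i=1}^{m-1}\mathbb E\bigl[1_{\{-i\in\mathbf Y_a\}}\mathbf Z_{a'}\bigr]\\
&=\mathbb E\Bigl[1_{\{0\in\mathbf Y_a\}}\sum_{i=1}^{m-1}1_{\{i\in\mathbf I_{a'}\}}|\mathbf Y_{a'}\cap(i-m,i)|\Bigr]
\le\mathbb E\bigl[1_{\{0\in\mathbf Y_a\}}\,\mathbf n\,\mathbf j\bigr].
\end{aligned}
$$

Suppose that $0\in\mathbf Y_a$. Then $0\in\mathbf Y_{a'}$, since $a\ge a'$. Partition $(-m,m)$ into $\{0\}$ and the pairs $\{i-m,i\}$ for $0<i<m$. By hypothesis, each pair contains at most one point of $\mathbf Y_{a'}$. It contains none exactly when $i\in\mathbf I_{a'}$. Hence $\mathbf j=m-\mathbf n\in\{1,\dots,m\}$, and

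$$
L(a,a')\le\mathbb E\bigl[1_{\{0\in\mathbf Y_a\}}\,\mathbf j\,(1+\tau(m-\mathbf j))\bigr]\le\kappa\,\mathbb P(0\in\mathbf Y_a).\qquad\square
$$

### 4.3. Regeneration Bounds

**Lemma 4.3.** *If (3) holds, then $2/\eta\le1/\delta+95$.*

*Proof.* The claim is immediate if $\eta>2\delta$. If $\delta\ge1/19$, it follows from the bound $2/\eta\le6/\delta$ of Lemma 4.1. So assume that

$$
\delta<1/19,\qquad\eta\le2\delta,\qquad\text{and hence}\qquad me\le\delta .
$$

*Step 1: marking regenerations.* We apply the splitting construction of [1, 12] to every window of length $m$, including overlapping ones. By (3), the measure $\delta\mu(dx)\mu(dy)$ has a density $p(x,y)\in[0,1]$ with respect to $\mu(dx)P^m(x,dy)$. Let $(\boldsymbol\xi_t)$ be independent uniform variables on $[0,1]$, independent of the chain, and set

$$
\mathbf r_t=1_{\{\boldsymbol\xi_{t+m}\le p(\mathbf x_t,\mathbf x_{t+m})\}} .
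$$

Let $\mathbb E_t$ be conditional expectation given $\mathcal F_t=\sigma(\mathbf x_s,\boldsymbol\xi_s:s\le t)$. The variable $\mathbf r_t$ is $\mathcal F_{t+m}$-measurable, and the $\mathbf U_t$ are martingale differences for this filtration.

For $\varphi\in L^1(\mu\otimes\mu)$, the definition of $p$ gives $\mathbb E[\mathbf r_t\varphi(\mathbf x_t,\mathbf x_{t+m})]=\delta\iint\varphi\,d\mu\,d\mu$. Together with the Markov property, this yields

$$
\begin{aligned}
\mathbb E_t[\mathbf r_t\varphi(\mathbf x_t,\mathbf x_{t+m})]&=\delta\int\varphi(\mathbf x_t,y)\mu(dy),\\
\mathbb E[\mathbf r_t\varphi(\mathbf x_t,\mathbf x_{t+m})\mid\mathbf x_{t+m}]&=\delta\int\varphi(x,\mathbf x_{t+m})\mu(dx).
\end{aligned} \tag{11}
$$

Define

$$
\mathbf y_t=\mathbf r_t(1-\mathbf r_{t-m})(\mathbf H_{t+m}-\mathbf H_t),\qquad \mathbf z_t=|\mathbf y_t|,\qquad \mathbf G_t=\sqrt{1+\mathbf H_t^2}.
$$

The factor $1-\mathbf r_{t-m}$ ensures that $\mathbf z_t\mathbf z_{t-m}=0$, so Lemma 4.2 applies. Let $\mathbf b$ and $\mathbf Z$ be as in that lemma.

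Since $h$ has mean zero and unit norm, $\int(h(y)-\mathbf H_t)^2\mu(dy)=\mathbf G_t^2$ and $\mathbb E[\mathbf G_t^2]=2$. So (11) gives

$$
\mathbb E[\mathbf y_0(\mathbf H_m-\mathbf H_0)]=\mathbb E[\mathbf z_0^2]=\delta\,\mathbb E[(1-\mathbf r_{-m})\mathbf G_0^2]=2\delta(1-\delta), \tag{12}
$$

as well as

$$
\mathbb E_t[\mathbf z_t]\le\delta\mathbf G_t,\qquad\mathbb E[\mathbf z_t\mid\mathbf x_{t+m}]\le\delta\mathbf G_{t+m}. \tag{13}
$$

All error terms will be controlled by the estimate

$$
\mathbb E[\mathbf z_0\mathbf G_k]\le5\delta\qquad\text{for }0\le k\le m. \tag{14}
$$

To prove it for $k\le m/2$, use $\mathbf G_k\le\mathbf G_0+|\mathbf H_k-\mathbf H_0|$. Then (12), (13) and Lemma 4.1 give

$$
\mathbb E[\mathbf z_0\mathbf G_k]\le2\delta+\sqrt{2\delta}\,\bigl(\sqrt{2\delta}+\delta/2\bigr)\le5\delta .
$$

For $k>m/2$, compare $\mathbf G_k$ with $\mathbf G_m$ and use the second bound in (13).

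*Step 2: separating the martingale and the drift.* Let $\Pi_i=\mathbb E_i-\mathbb E_{i-1}$, which is an orthogonal projection. Set

$$
\boldsymbol\Phi=\Pi_0\sum_{t=-m}^{-1}\mathbf y_t,\qquad \boldsymbol\Psi=\mathbb E\Bigl[\sum_{t=-m+1}^{0}\mathbf y_t\Bigm|\mathbf x_0\Bigr].
$$

Expand $\mathbf H_m-\mathbf H_0$ in (12) using (9). Stationarity and $\Pi_0\mathbf U_0=\mathbf U_0$ give

$$
2\delta(1-\delta)=\mathbb E[\mathbf U_0\boldsymbol\Phi]+\mathbb E[w(\mathbf x_0)\boldsymbol\Psi]-e\sum_{k=0}^{m-1}\mathbb E[\mathbf y_0\mathbf H_k].
$$

By (14), the last term has magnitude at most $5\delta me\le5\delta^2$. Using (8) and the Cauchy–Schwarz inequality, we obtain

$$
(2\delta-7\delta^2)^2\le D\bigl(\|\boldsymbol\Phi\|^2+\tau\|\boldsymbol\Psi\|^2\bigr). \tag{15}
$$

*Step 3: the martingale term.* Expanding the square and shifting time gives

$$
\|\boldsymbol\Phi\|^2=\sum_{|k|<m}\ \sum_{i=|k|+1}^{m}\mathbb E[\mathbf y_0\,\Pi_i\mathbf y_{|k|}].
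$$

For $0\le k<m$, the inner sum telescopes. Since $\mathbf y_0$ is $\mathcal F_m$-measurable, that sum equals

$$
\mathbb E[\mathbf y_0(\mathbb E_m-\mathbb E_k)\mathbf y_k]=\mathbb E[\mathbf y_0\mathbf y_k]-\mathbb E[\mathbf y_0\,\mathbb E_k\mathbf y_k].
$$

By (13) and (14), the last expectation has magnitude at most $\delta\,\mathbb E[\mathbf z_0\mathbf G_k]\le5\delta^2$. Therefore

$$
\|\boldsymbol\Phi\|^2\le\sum_{|k|<m}\mathbb E[\mathbf z_0\mathbf z_k]+10m\delta^2 . \tag{16}
$$

*Step 4: the drift term.* We have $\sum_{t=-m+1}^0\mathbf z_t\le\mathbf Z+m\mathbf b$. The two bounds in (13) give $\mathbb E[\mathbf b\mid\mathbf x_0]\le2\delta\mathbf G_0$, and so

$$
|\boldsymbol\Psi|\le\mathbb E[\mathbf Z\mid\mathbf x_0]+2m\delta\,\mathbf G_0 .
$$

By (14), $\mathbb E[\mathbf Z\mathbf G_0]\le\sum_{-m<t<0}\mathbb E[\mathbf z_t\mathbf G_0]\le5m\delta$. Squaring and using Jensen's inequality gives

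$$
\|\boldsymbol\Psi\|^2\le\mathbb E[\mathbf Z^2]+4m\delta\,\mathbb E[\mathbf Z\mathbf G_0]+8m^2\delta^2\le\mathbb E[\mathbf Z^2]+28m^2\delta^2 . \tag{17}
$$

*Step 5: combining the bounds.* By (5), $10m+28\tau m^2\le112\kappa$. So Lemma 4.2, together with (12), (16) and (17), gives

$$
\|\boldsymbol\Phi\|^2+\tau\|\boldsymbol\Psi\|^2\le\kappa(2\delta+110\delta^2).
$$

Substituting into (15) shows that

$$
\frac{2\delta}\eta\le\frac{1+55\delta}{(1-7\delta/2)^2}.
$$

The right side is convex on $[0,1/19]$, since its power series has positive coefficients. It equals $1$ at $\delta=0$ and is less than $6$ at $\delta=1/19$. So it is at most $1+95\delta$ on this interval. $\square$

We can now prove the main bound.

**Proposition 4.1.** *Let $P$ be a Markov kernel with invariant probability measure $\mu$, let $\lambda\in[0,1)$, and let $K$ be given by (1).*

1. *If (3) holds, then*
$$
\frac1{\operatorname{gap}(P^{(\lambda)})}\le\lambda+(1+96\delta)\frac K\delta .
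$$
2. *If (4) holds, then*
$$
\frac1{\operatorname{gap}(P^{(\lambda)})}\le\lambda+\frac{12K}\delta .
$$

*Proof.* Take $h$ and $\tau'$ as in Lemma 3.1, and let $D=D_{\tau'}(h)$. We must bound $2(1-\lambda)/D$. If $\kappa(\tau_\lambda)D>2\delta$, this quantity is less than $K/\delta$, which suffices for both items.

Otherwise, (5) and (8) give $me\le\delta$. Then (6) and Lemma 3.1 give

$$
\kappa(\tau')\le\kappa(\tau_\lambda)+\frac{em^2}8\le\Bigl(1+\frac\delta8\Bigr)\kappa(\tau_\lambda).
$$

With $\eta=\kappa(\tau')D$, it follows that

$$
\frac{2(1-\lambda)}D\le K\Bigl(1+\frac\delta8\Bigr)\frac2\eta .
$$

Apply Lemmas 4.1 and 4.3 with $\tau=\tau'$. Under (3), they give $2/\eta\le\min\{6/\delta,\ 1/\delta+95\}$, so the right side is at most $K(1/\delta+95+3/4)$. Under (4), we have $2/\eta\le10/\delta$, so it is at most $12K/\delta$. $\square$

Item 2 covers every uniformly geometrically ergodic chain. Unlike [10, Lemma 4.6], it needs no upper bound on $P^m$, and the resulting gap is linear in $\delta$ rather than quadratic.

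## 5. Finite Markov Chains with Nearly Minimal Spectral Gaps

The examples record the recent history of a two-state chain. Storing $n$ past values allows a test function to spread each sign change over $n+1$ steps, which lowers its Dirichlet form. It also leaves only $m-n$ steps in which to regenerate. The maximum in (1) balances these two effects.

**Proposition 5.1.** *Let $m\ge1$, $\delta\in(0,1)$ and $\lambda\in[0,1)$. There is an irreducible, aperiodic chain on a finite set which satisfies (3) and*

$$
\frac1{\operatorname{gap}(P^{(\lambda)})}\ge\lambda+(1-\delta)^2\frac K\delta .
$$

*Proof.* Write $\tau=\tau_\lambda$. Let $j$ attain the maximum in (1) and set $n=m-j$. Then $n\le j$, since otherwise exchanging $j$ and $n$ would increase $j+\tau jn$. Let $\rho=(1-\delta)^{1/j}$ and $\epsilon=1-\rho$.

Let $(\mathbf s_t)$ be the stationary chain on $\{-1,1\}$ that changes sign with probability $\epsilon/2$. Then $\mathbb E[\mathbf s_{t+k}\mid\mathbf s_t]=\rho^k\mathbf s_t$. Let $P$ be the kernel of

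$$
\mathbf x_t=(\mathbf s_{t-n},\dots,\mathbf s_t).
$$

We have $\mathbf x_m=(\mathbf s_j,\dots,\mathbf s_m)$. Given $\mathbf x_0$, each value of $\mathbf s_j$ has probability at least $(1-\rho^j)/2=\delta/2$, so (3) holds. Since $\mu$ has full support, the chain is irreducible and aperiodic.

Define a mean-zero function $h$ by

$$
h(\mathbf x_0)=\mathbf s_0+\tau\sum_{k=1}^n\mathbf s_{-k}.
$$

All correlations among these signs are at least $\rho^n\ge1-\delta$, and so

$$
\|h\|^2\ge(1-\delta)(1+\tau n)^2 .
$$

Next, $h(\mathbf x_1)-h(\mathbf x_0)=(\mathbf s_1-\mathbf s_0)+\tau(\mathbf s_0-\mathbf s_{-n})$. The two differences have covariance $-\epsilon(1-\rho^n)\le0$. Therefore

$$
2\mathcal E_P(h,h)\le2\epsilon+2\tau^2(1-\rho^n)\le2\epsilon(1+\tau^2n).
$$

Furthermore,

$$
(Ph-\rho h)(\mathbf x_0)=\tau\sum_{k=1}^n(\mathbf s_{1-k}-\rho\,\mathbf s_{-k}).
$$

The summands are orthogonal and have variance $1-\rho^2\le2\epsilon$. So the component of $Ph$ orthogonal to $h$ has squared norm at most $2\epsilon\tau^2n$. Substituting into (7) gives

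$$
\|h\|^2D_\tau(h/\|h\|)\le2\epsilon\bigl(1+\tau^2n+(\tau^{-1}-1)\tau^2n\bigr)=2\epsilon(1+\tau n).
$$

Since $D_{\tau'}\le D_\tau$ when $\tau'\ge\tau$, Lemma 3.1 yields

$$
\frac1{\operatorname{gap}(P^{(\lambda)})}\ge\lambda+\frac{(1-\lambda)(1-\delta)(1+\tau n)}\epsilon .
$$

Finally, $\delta=\epsilon(1+\rho+\dots+\rho^{j-1})\ge\epsilon j(1-\delta)$, while $K=(1-\lambda)j(1+\tau n)$. The result follows. $\square$

**Corollary 5.1.** *For all $m\ge1$, $\delta\in(0,1]$ and $\lambda\in[0,1)$, the bounds (2) hold, and*

$$
\frac1{11}\Bigl(\lambda+\frac K\delta\Bigr)\le R(m,\delta,\lambda)\le12\Bigl(\lambda+\frac K\delta\Bigr). \tag{18}
$$

*The bounds (18) remain valid if the supremum defining $R$ is taken over all chains satisfying (4).*

*Proof.* The upper bounds follow from Proposition 4.1. Since (3) implies (4), it suffices to prove the lower bounds under (3). Independent sampling shows that $R\ge1$. Together with Proposition 5.1, this proves (2), and it proves (18) for $\delta\le1/2$.

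For $\delta>1/2$, let $(\mathbf s_t)$ be independent uniform signs and let $\mathbf x_t=(\mathbf s_{t+1},\dots,\mathbf s_{t+m})$. Then $P^m(x,\cdot)=\mu$. As in the extremal case of [8], take

$$
f(\mathbf x_0)=\sum_{k=1}^m\sin\Bigl(\frac{\pi k}{m+1}\Bigr)\mathbf s_k .
$$

This function has

$$
\mathcal E_P(f,f)=\Bigl(1-\cos\frac\pi{m+1}\Bigr)\|f\|^2\le\frac{5\|f\|^2}{m^2}.
$$

Telescoping gives $\mathcal E_{P^k}(f,f)\le k^2\mathcal E_P(f,f)$. Averaging over $k$ gives

$$
\mathcal E_{P^{(\lambda)}}(f,f)\le\frac{1+\lambda}{(1-\lambda)^2}\,\mathcal E_P(f,f).
$$

Hence $R\ge q/5$, where $q=(1-\lambda)\tau_\lambda m^2$. Now $(1-\lambda)m\le\sqrt{2q}\le1+q/2$, so (6) gives $K\le1+3q/4$. Therefore

$$
\lambda+K/\delta\le1+2K\le3+3q/2\le11R .\qquad\square
$$

The next result identifies the values of $\lambda$ for which non-reversibility affects the leading constant.

**Corollary 5.2.** *Let $R_{\rm rev}(m,\delta,\lambda)$ be the supremum of $1/\operatorname{gap}(P^{(\lambda)})$ over reversible chains satisfying (3). Then*

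$$
\lim_{\delta\to0}\frac{R(m,\delta,\lambda)}{R_{\rm rev}(m,\delta,\lambda)}=\frac{\kappa(\tau_\lambda)}m .
$$

*The limit equals $1$ if and only if $\lambda\ge1-2/m$. In that case, for every $\delta\in(0,1)$,*

$$
R_{\rm rev}\le R\le\frac{1+96\delta}{1-\delta}\,R_{\rm rev}.
$$

*Proof.* Condition (3) gives $\operatorname{gap}(P^m)\ge\delta$. So if $P$ is reversible, its spectrum on $L_0^2(\mu)$ lies in $[-1,\rho]$, where $\rho=(1-\delta)^{1/m}$. The symmetric two-state chain with eigenvalue $\rho$ satisfies (3). Since $s\mapsto(1-s)/(1-\lambda s)$ is decreasing, the spectral theorem gives

$$
R_{\rm rev}=\frac{1-\lambda\rho}{1-\rho}=\lambda+\frac{1-\lambda}{1-\rho}.
$$

We have $m(1-\delta)\le\delta/(1-\rho)\le m$, so the limit follows from (2).

The equality $\kappa(\tau_\lambda)=m$ holds exactly when $\tau_\lambda j(m-j)\le m-j$ for all $1\le j\le m$. This is equivalent to $\tau_\lambda(m-1)\le1$, and hence to $\lambda\ge1-2/m$. In that case $R_{\rm rev}\ge\lambda+(1-\delta)K/\delta$, and the last claim follows from (2). $\square$

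Condition (3) implies $\|P^m\|_{L_0^2(\mu)}\le1-\delta$. The following example shows that this consequence is too weak to give the constant in Proposition 4.1.

**Example.** Take $m=2$ and $\lambda=0$, so that $K=2$. For small $\epsilon>0$, let $a=1-\epsilon$ and

$$
F=\begin{bmatrix}a&\tfrac12\sqrt{3(1-a^2)}\\[2pt]0&-\tfrac12\end{bmatrix}.
$$

Then $I-FF^\top\succeq0$. Consider the linear Gaussian system with transition matrix $F$ and noise covariance $I-FF^\top$. Its invariant distribution is the standard Gaussian. The maximal correlation bound for Gaussian vectors gives $\|P^2\|_{L^2_0(\mu)}\le\|F^2\|_2$, where $\|\cdot\|_2$ is the spectral norm. See, for example, the proof of [10, Proposition 4.2].

Expanding the eigenvalues of the $2\times2$ matrices gives

$$
\|F^2\|_2=1-\tfrac95\epsilon+O(\epsilon^2),\qquad\lambda_{\max}\bigl(\tfrac12(F+F^\top)\bigr)=1-\tfrac34\epsilon+O(\epsilon^2).
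$$

Set $\delta=1-\|F^2\|_2$. Linear test functions show that $1/\operatorname{gap}(P)\ge(12/5-o(1))/\delta$, whereas (3) would force $1/\operatorname{gap}(P)\le(2+o(1))/\delta$.

## 6. Conclusion

Under minorization of $P^m$ by $\delta\mu$, the worst inverse stability margin of TD($\lambda$) is $\lambda+K/\delta$, with relative error $O(\delta)$ uniformly in $m$ and $\lambda$. To leading order, non-reversibility lowers the worst-case margin exactly when $\lambda<1-2/m$.

Two questions remain open. We have not optimized the error constant $96$, and we do not know whether the factor $1+96\delta$ can be removed. For minorization by an arbitrary measure, we have determined the worst case only up to an absolute factor.
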